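# SECOND-ORDER EFFICIENCY OF MAXIMUM SMOOTHED LIKELIHOOD ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Under local asymptotic normality, the maximum smoothed likelihood estimators of Ionides (2005) all agree to first order. We determine how those based on linear smoothers differ, assuming moment bounds on the preliminary estimator and on a local quadratic expansion with remainder of size $\varepsilon_n\gg n^{-1/2}$. We expand the difference of two estimators, and also their regret, the excess of normalized average quadratic risk over its minimum among all estimators. If the rescaled remainder is tight, a quadratic fit on a slowly growing Gauss–Hermite grid reduces the regret from $O(\varepsilon_n^2)$ to $o(\varepsilon_n^2)$. For kernel smoothers the expansions become explicit in regression with bounded covariates and a known, positive, non-smooth error density with finite Fisher information and smooth tails. In the location family proportional to $\exp(-|x-\theta|^\alpha)$, $1/2<\alpha<3/2$, the regret of maximum likelihood is asymptotic to an explicit positive multiple of $n^{1/2-\alpha}$. In that family, the best linear smoother on a fixed grid of $N$ points around a discretized preliminary estimator has, as $n\to\infty$, regret of exact order $n^{1/2-\alpha}N^{-2\alpha-2}$.

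**Key words and phrases:** Local asymptotic normality, maximum smoothed likelihood estimation, non-smooth likelihood, quadrature, second-order efficiency.

## 1. Introduction

Daniels (1960) suggested smoothing a likelihood before maximizing it, and Ionides (2005) gave the idea a general theory. His maximum smoothed likelihood estimator (MSLE) maximizes a smooth fit to finitely many log likelihood values near a discretized preliminary estimator. Theorem 1 of that paper states that, under local asymptotic normality (LAN), any two such estimators differ by $o_p(n^{-1/2})$. A first-order equivalence cannot say which smoother to use or how large the grid should be. Nor can it explain the gain over the maximum likelihood estimator (MLE) that Ionides observed by simulation for the density proportional to $\exp(-|x-\theta|^{0.6})$.

We address these questions for linear smoothers. Under a quantitative form of LAN, Theorem 1 identifies the leading term of the difference of two MSLEs, without discretization, and gives an MSLE that no estimator improves upon, on average, to second order. Theorem 2 verifies the conditions for regression with a non-smooth error density, and evaluates the expansions for kernel smoothers and, under one more condition, for the MLE. Theorem 3 gives matching upper and lower bounds on the cost of a fixed grid of $N$ points, when the roughness of the density follows a power law and the covariates satisfy a condition that is automatic in one dimension.

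Later work on this method has concentrated on Monte Carlo error in smooth models (Ning, Ionides and Ritov (2021), Park (2023)). The closest results on risk concern cusps of the double exponential type. Fisher (1934) found the loss of information of the median, Akahira (1988) showed that the MLE is generally not second-order efficient at such cusps, and Sugiura and Naing (1989) improved on the median. This is the case $H=1/2$ of Section 6, whereas Theorem 2 assumes no particular form of singularity. Gupta, Lee, Price and Valiant (2022) smooth the data and the density, and obtain finite sample bounds with the correct first-order constant.

Three ideas are borrowed. First, Gaussian smoothing of a log density underlies the variational Gaussian approximation (Opper and Archambeau (2009)). Katsevich and Rigollet (2024) showed, for four times differentiable log posteriors, that it approximates the posterior mean better than the mode does. We use the same cancellation without derivatives. Second, a Gaussian process evaluated at an independent normal point is familiar from second-order representations of $L_1$ estimators (Knight (1997)). Third, Lemma 8 adapts standard arguments from the theory of optimal quadrature (Ritter (2000)).

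Sections 2 and 3 define the estimators, and Section 4 gives the general theorem. Section 5 treats regression, Section 6 gives an example, and Section 7 studies fixed grids. Section 8 is a discussion.

## 2. A Class of Linear Smoothers

Let $\{P_{\theta,n}:\theta\in\Theta\}$, with $\Theta\subset\mathbb R^d$ open, have positive densities and a log likelihood $\ell_n$ continuous in $\theta$. Put $\delta=n^{-1/2}$. The true parameter ranges over a closed ball $B$, and $0<r\le\infty$ is such that $\Theta$ contains all points at distance less than $r$ from $B$. For $\theta\in B$ and $|t|<r/\delta$, write

$$\Lambda(t)=\ell_n(\theta+\delta t)-\ell_n(\theta)=t^T\Delta-\tfrac12t^TKt+R(t).\tag{1}$$

Here $\Delta$ is a random vector and $K=K(\theta)$ is continuous and positive definite. Set $R(t)=0$ for $|t|\ge r/\delta$. Let $u=K^{-1}\Delta$, and let $\varphi$ be the $N(0,K^{-1})$ density. All quantities are taken jointly measurable in $\theta$ and the data.

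For a function $g$, let $\|g\|=\sup_t|g(t)|/(1+|t|)^4$, the supremum being over its domain. We write $X=O_*(a)$ if $X/a$ is bounded in every $L^p$, $p<\infty$, uniformly in large $n$ and $\theta\in B$. Such bounds multiply, by Hölder's inequality. The letters $c$ and $C$ denote positive constants. We quantify LAN as follows.

**(L1)** For some $\varepsilon=\varepsilon_n\to0$ with $\varepsilon/\delta\to\infty$, we have $\Delta=O_*(1)$ and $\|R\|=O_*(\varepsilon)$.

**(L2)** For each $\theta\in B$, the processes $R/\varepsilon$ are tight in the uniform norm on every ball.

**Definition 1.** A *linear smoother* on $G\subset\{|t|<r/(2\delta)\}$ is a linear map $S$, from Borel functions $g$ on $G$ with $\|g\|<\infty$ into $C^2(\mathbb R^d)$, with two properties.

**(S2)** $S(q)-q$ is constant for every polynomial $q$ of degree at most two.

**(S3)** $\|\nabla S(g)\|+\|\nabla^2S(g)\|\le C\|g\|$.

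Both $G$ and $S$ may depend on $n$ and the data, but $C$ may not.

A *preliminary estimator* is any $\tilde\theta$ with $\tau=(\tilde\theta-\theta)/\delta=O_*(1)$. With $\lambda(t)=\ell_n(\tilde\theta+\delta t)-\ell_n(\tilde\theta)$ for $t\in G$, the MSLE is

$$\hat\theta=\tilde\theta+\delta\arg\max_{|t|\le M}S(\lambda)(t),\qquad M=\varepsilon^{-1/16}.\tag{2}$$

We set $\hat\theta=\tilde\theta$ if $S(\lambda)$ is undefined.

Ionides (2005) takes $G$ fixed and finite and imposes a condition (S1), namely $|S(g)(t)-q(t)|\le C(1+|t|^2)\max_G|g-q|$ for all quadratics $q$. He maximizes over all $t$. The restriction in (2) keeps moments finite, and we shall see that under (S1) it changes the estimator only with probability $O(\varepsilon^p)$ for every $p$.

**Definition 2.** Fix a positive definite matrix $Q$, with $|x|_Q^2=x^TQx$. Let $\theta$ have a prior density $\rho^4$, where $\rho\ge0$ is Lipschitz and vanishes outside $B$. The *regret* of $\hat\theta$ is

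$$\mathcal R_n(\hat\theta)=nE|\hat\theta-\theta|_Q^2-\inf_{\check\theta}nE|\check\theta-\theta|_Q^2,\tag{3}$$

where the infimum is over all estimators.

The prior may be supported on an arbitrarily small ball, and our estimators do not depend on it. So if $\mathcal R_n(\hat\theta)=o(\varepsilon^2)$ for every such prior, no estimator can lower the normalized risk of $\hat\theta$ by $c\varepsilon^2$ throughout any ball in $B$.

## 3. Constructing a Gaussian MSLE

A *kernel* will mean a symmetric probability density $\nu$ in the Schwartz class. When $r=\infty$, the convolution $S(g)=g*\nu$ is a linear smoother on $\mathbb R^d$, and we write $\hat\theta_\nu$ for its MSLE.

Our second construction needs only finitely many evaluations. Let $\tilde\theta$ itself be an MSLE, for instance the one based on Le Cam's quadratic interpolation (Le Cam and Yang (2000, Section 6.3)). Let $\hat K$ be a consistent symmetric estimator of $K$ with eigenvalues in a fixed compact subset of $(0,\infty)$, such as $K$ evaluated at the point of $B$ nearest to $\tilde\theta$.

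Let $x_j$ and $w_j$ be the nodes and weights of the product Gauss–Hermite rule for the standard normal law, with $m_n\ge4$ nodes per axis. We require only $m_n\to\infty$ and $m_n=o(n)$. On the grid $t_j=\hat K^{-1/2}x_j$, let $S_{GH}$ fit a quadratic by least squares with weights $w_j$. Call the resulting MSLE $\hat\theta_{GH}$.

**Lemma 1.** *For large $n$, $S_{GH}$ is a linear smoother, and*

$$\nabla S_{GH}(g)(0)=\hat K\sum_jw_jt_jg(t_j).\tag{4}$$

**Proof.** The rule is exact for polynomials of degree seven, so the Hermite polynomials of degree at most two keep their orthogonality relations. Hence, with $x=\hat K^{1/2}t$,

$$S_{GH}(g)(t)=\sum_jw_jg(t_j)\Big[1+x_j^Tx+\tfrac12\{(x_j^Tx)^2-|x|^2-|x_j|^2+d\}\Big].$$

This gives (4). It also gives (S3), because $\sum w_j(1+|x_j|)^6$ is bounded. Least squares reproduces quadratics, so (S2) holds. Finally, $|t_j|\le Cm_n^{1/2}=o(1/\delta)$. ∎

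## 4. Second-Order Properties of Maximum Smoothed Likelihood Estimators

Define two linear functionals of the remainder,

$$J_S=K^{-1}\nabla S\big(R(\tau+\cdot)\big)(u-\tau),\qquad J_*=\int vR(u+v)\varphi(v)\,dv=K^{-1}\nabla(R*\varphi)(u).\tag{5}$$

Both are $O_*(\varepsilon)$ under (L1).

**Theorem 1.** *Assume* (L1), *and let $\hat\theta$ and $\hat\theta'$ be MSLEs with linear smoothers $S$ and $S'$, each with its own preliminary estimator.*

(a) $n^{1/2}(\hat\theta-\hat\theta')=J_S-J_{S'}+O_*(\varepsilon^2)$.

(b) $\mathcal R_n(\hat\theta)^{1/2}=(E|J_S-J_*|_Q^2)^{1/2}+O(\varepsilon^2+\delta)$.

(c) *If* (L2) *also holds, then $\mathcal R_n(\hat\theta_{GH})=o(\varepsilon^2)$.*

(d) *If $r=\infty$ and $K$ is constant, then $\mathcal R_n(\hat\theta_\varphi)=O(\varepsilon^4+n^{-1})$.*

The idea is that the remainder displaces both the MSLE and the posterior mean $\theta^\rho$ from the vertex $u$ of the quadratic. A good smoother makes the two displacements agree. The next two lemmas compute them.

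**Lemma 2.** *Under* (L1), $(\hat\theta-\theta)/\delta=u+J_S+O_*(\varepsilon^2)$.

**Proof of Lemma 2.** Call an event *negligible* if its probability is $O(\varepsilon^p)$ for every $p$, uniformly in $\theta$. By Markov's inequality, the complement of

$$\mathcal A=\{|\tau|\le M/4,\ |u|\le M/4,\ \|R\|\le\varepsilon^{3/4}\}$$

is negligible. On this complement all terms are $O_*(M)$, so they contribute $O_*(\varepsilon^2)$.

On $\mathcal A$, for large $n$, (1) applies on $\tau+G$. By linearity and (S2),

$$S(\lambda)(t)=\text{constant}-\tfrac12|t-t_0|_K^2+h(t),\qquad t_0=u-\tau,\quad h=S(R(\tau+\cdot)).$$

Since $\|R(\tau+\cdot)\|\le(1+|\tau|)^4\|R\|$, (S3) gives $|\nabla h|\le C\varepsilon^{3/4}M^8=C\varepsilon^{1/4}$ on $|t|\le M$. A maximizer $\hat t$ therefore satisfies $\frac12|\hat t-t_0|_K^2\le C\varepsilon^{1/4}|\hat t-t_0|$. For large $n$ it lies within distance one of $t_0$, is interior, and solves $K(\hat t-t_0)=\nabla h(\hat t)$.

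On the unit ball about $t_0$, both $\nabla h$ and $\nabla^2h$ are bounded by $C\|R\|(1+|\tau|)^4(2+|t_0|)^4=O_*(\varepsilon)$. Thus $\hat t-t_0=O_*(\varepsilon)$ and $\nabla h(\hat t)=\nabla h(t_0)+O_*(\varepsilon^2)$. ∎

If $G$ is fixed and finite and (S1) holds, then $|h(t)|\le C\varepsilon^{1/2}(1+|t|^2)$ on $\mathcal A$. As $|t_0|\le M/2$, for large $n$ no point with $|t|>M$ can be a global maximizer. This proves the remark following (2).

**Lemma 3.** *Under* (L1), *the $L^2$ norm of $(\theta^\rho-\theta)/\delta-u-J_*$, under the joint law of $\theta$ and the data, is $O(\varepsilon^2+\delta)$.*

**Proof of Lemma 3.** Here $O_*$ refers to the joint law. Let $\theta'$ be a draw from the posterior, and let $\Pi$ be the law of $t'=(\theta'-\theta)/\delta$ given $\theta$ and the data. We have $t'=\tau-\tau'$, where $\tau'=(\tilde\theta-\theta')/\delta$ has the same law as $\tau$. By Jensen's inequality, every moment of $\Pi$ is $O_*(1)$.

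Let $D=\{t:|t-u|\le M/2\}$, and let $\bar v$ be the mean of $t-u$ under $\Pi(\cdot\mid D)$. Since $|\bar v|\le M/2$,

$$\Big|\frac{\theta^\rho-\theta}\delta-u-\bar v\Big|\le2\int_{D^c}|t-u|\,d\Pi\le2(M/2)^{-32}\int|t-u|^{33}d\Pi=O_*(\varepsilon^2).$$

Work on $\mathcal A'=\mathcal A\cap\{\rho(\theta)\ge\delta^{7/8}\}$. For $t\in D$ we have $|R(t)|\le C\varepsilon^{1/2}$ and

$$|\rho(\theta+\delta t)/\rho(\theta)-1|\le C\delta|t|/\rho(\theta)\le C\delta^{1/16}.$$

The density of $\Pi$ is proportional to $\rho(\theta+\delta t)^4e^{\Lambda(t)}$. So the density of $v=t-u$ given $D$ is proportional to $\varphi(v)\{1+R(u+v)+b(v)\}$, where the expression in braces is at least $1/2$ and

$$|b(v)|\le C\{\|R\|^2+\delta/\rho(\theta)\}(1+|u|+|v|)^8.$$

Put $\zeta=\varepsilon^2+\delta/\rho(\theta)$. Gaussian tail integrals beyond $M/2$ are $O(\varepsilon^2)$. Thus $\bar v$ is a ratio with numerator $J_*+O_*(1)\zeta$ and denominator $1+O_*(1)(\varepsilon+\zeta)$, and the denominator is at least $1/3$. Hence $\bar v=J_*+O_*(1)\zeta$ on $\mathcal A'$. Since $E\rho(\theta)^{-4}\le\operatorname{vol}(B)$, the error has $L^2$ norm $O(\varepsilon^2+\delta)$.

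The complement of $\mathcal A'$ has probability $O(\delta^{7/2}+\varepsilon^6)$, and the variable in the lemma is $O_*(1)$. By Hölder's inequality the complement contributes $O(\delta^{7/6}+\varepsilon^2)$. ∎

**Proof of Theorem 1.** Part (a) follows from Lemma 2. The posterior mean attains the infimum in (3), and $\mathcal R_n(\hat\theta)=nE|\hat\theta-\theta^\rho|_Q^2$. So (b) follows from Lemmas 2 and 3. For $S(g)=g*\varphi$ we have $J_S=J_*$, which gives (d).

For (c), Lemma 2 applied to the first stage gives $\tau-u=O_*(\varepsilon)$. By (S3) and (4),

$$J_{S_{GH}}=K^{-1}\hat K\int vR(\tau+v)\,\varphi_n(dv)+O_*(\varepsilon^2),$$

where $\varphi_n$ puts mass $w_j$ at $t_j$. Fix $\theta$. Each moment of the Gauss–Hermite rule is eventually exact, so $\varphi_n$ converges weakly to $\varphi$, in probability.

The sixth moments of $\varphi_n$ are bounded. Inserting a continuous, compactly supported cutoff equal to one on $|v|\le A$ therefore changes this integral and $J_*$ by $O_*(\varepsilon)/A$. By (L2), with probability arbitrarily near one, the remaining integrands divided by $\varepsilon$ lie in a fixed bounded equicontinuous family. Weak convergence is uniform over such a family, and replacing $\tau$ by $u$ changes these integrands by $o_p(1)$. Hence $J_{S_{GH}}-J_*=o_p(\varepsilon)$.

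This difference is also $O_*(\varepsilon)$. Uniform integrability and dominated convergence in $\theta$ give $E|J_{S_{GH}}-J_*|^2=o(\varepsilon^2)$, and (b) completes the proof. ∎

## 5. Regression with a Non-Smooth Error Density

We observe independent copies of $(z,\theta^Tz+e)$, with $\Theta=\mathbb R^d$. The covariate $z$ is bounded, with known law and nonsingular $Ezz^T$. The error $e$ is independent of $z$ and has known density $f$. The location model is the case $z=1$.

**(F1)** $f$ is positive and absolutely continuous, and $I=\int f'^2/f<\infty$.

**(F2)** Outside some bounded interval, $\log f$ has a bounded continuous second derivative.

Put $\psi=-f'/f$, $s=f^{1/2}$ and $\chi=\psi s=-2s'$. For functions and measures, a hat denotes the Fourier transform with kernel $e^{-i\xi^Tx}$. Define

$$\mu(d\xi)=\frac{|\hat\chi(\xi)|^2}{2\pi}\,d\xi,\qquad\omega(h)^2=\int\min(1,h^2\xi^2)\,\mu(d\xi).\tag{6}$$

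The symmetric measure $\mu$ has mass $I$, and describes how the information is spread over frequencies. The function $\omega$ increases, tends to zero at zero, and satisfies $\omega(ah)\le a\omega(h)$ for $a\ge1$. In particular, $\omega(h)\ge ch$ for $h\le1$. Our non-smoothness condition is

**(F3)** $\int\xi^2\mu(d\xi)=\infty$, that is, $s$ has no second derivative in $L^2$.

It implies $\omega(h)/h\to\infty$ as $h\to0$. For the expansion of the MLE we also need

**(F4)** For some $0<\gamma\le1$, $\omega(ah)\le Ca^\gamma\omega(h)$ whenever $0<a,h\le1$.

From now on $K=I\,Ezz^T$, $Q=K$, $r=\infty$ and $\varepsilon=\omega(\delta)$. The MLE is taken over a closed ball $\Theta_1$ containing $B$ in its interior. With $\kappa=z^TK^{-1}z$, set

$$D_n(\nu,\nu')=E\Big[\kappa\int\{\hat\nu(\delta\xi z)-\hat\nu'(\delta\xi z)\}^2\mu(d\xi)\Big].\tag{7}$$

**Theorem 2.** *Assume* (F1)–(F3). *Then* (L1) *and* (L2) *hold, and the MLE is a preliminary estimator. For any kernels $\nu$ and $\nu'$,*

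$$nE_\theta|\hat\theta_\nu-\hat\theta_{\nu'}|_K^2=D_n(\nu,\nu')+o(\varepsilon^2)\quad\text{uniformly in }\theta\in B,\tag{8}$$

$$\mathcal R_n(\hat\theta_\nu)=D_n(\nu,\varphi)+o(\varepsilon^2).\tag{9}$$

*If* (F4) *also holds, both formulas remain true with $\hat\theta_\nu$ replaced by the MLE and $\hat\nu$ by $1$.*

We assume (F1)–(F3) in the four lemmas that follow. Write $-\log f=\Psi_0+\Psi_1$, where $\Psi_0$ has a bounded continuous second derivative and $\Psi_1$ has compact support. Then $\psi_0=\Psi_0'$ is Lipschitz and $\psi_1=\Psi_1'\in L^2$. The density $f$ is bounded and comparable to $e^{-\Psi_0}$. Moreover,

$$\int e^{-\Psi_0(x)}dx=\int e^{-\Psi_0(x\pm1)}dx\ge c\int e^{-\Psi_0(x)\mp\psi_0(x)}dx,$$

so $\psi_0(e)$ has all moments. Let $\|\cdot\|_2$ be the Lebesgue $L^2$ norm, and put $\eta=(\delta\varepsilon)^{1/2}+\varepsilon^2=o(\varepsilon)$.

**Lemma 4.** *The function $k(y)=E\log\{f(e)/f(e-y)\}$ has $k(0)=k'(0)=0$ and continuous derivatives $k'(y)=-E\psi(e-y)$ and $k''(y)=E\psi(e)\psi(e-y)$. For all real $v$ and $y$,*

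$$\|s\psi(\cdot-\delta v)-\chi(\cdot-\delta v)\|_2\le C\eta(1+|v|)^2,\tag{10}$$

$$\|\psi_1(\cdot-y)-\psi_1\|_2\le C\omega(|y|),\tag{11}$$

$$|k''(\delta v)-I|\le C\eta(1+|v|)^2.\tag{12}$$

**Proof of Lemma 4.** Plancherel's identity gives $\|\chi(\cdot-y)-\chi\|_2\le2\omega(|y|)$. For $b=s(\cdot+y)-s$, it follows that $\sup b^2\le2\|b\|_2\|b'\|_2\le C|y|\omega(|y|)$. Also $\psi_0s'\in L^2$, because $E\psi_0(e)^2\psi(e)^2<\infty$. Writing $b$ as an integral of translates of $s'$ gives $\|\psi_0b\|_2\le C(|y|+y^2)$. Therefore

$$\|s\psi(\cdot-y)-\chi(\cdot-y)\|_2=\|\psi b\|_2\le C\{|y|\omega(|y|)\}^{1/2}+C(|y|+y^2),$$

which implies (10).

For $|y|\le1$ it also implies $\|s\{\psi(\cdot-y)-\psi\}\|_2\le C\omega(|y|)$. Since $\psi_0$ is Lipschitz and $s$ is bounded below on compact sets, (11) follows. For $|y|>1$, (11) is trivial.

By Fubini's theorem and $E\psi(e)=0$, we have $k(y)=-\int_0^yE\psi(e-v)\,dv$ and

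$$E\psi(e-y)=\int\{f(x+y)-f(x)\}\psi(x)\,dx=-\int_0^yE\psi(e)\psi(e-v)\,dv.$$

The last integrand is continuous by (11), which proves the formulas for $k'$ and $k''$. Finally,

$$k''(y)-I=\langle\chi,\ s\psi(\cdot-y)-\chi(\cdot-y)\rangle-\tfrac12\|\chi(\cdot-y)-\chi\|_2^2,$$

and (12) follows from (10). ∎

Write $\mathbb Gb=\sum_i\{b(z_i,e_i)-Eb\}$. We use three standard facts.

1. Rosenthal's (1970) inequality gives $E|\mathbb Gb|^p\le C_p\{(nEb^2)^{p/2}+nE|b|^p\}$ for $p\ge2$. Say that $b$ has *size* $a$ if $\sup|b|\le Ca$ and $nEb^2\le Ca^2$. In that case $\mathbb Gb=O_*(a)$.
2. Suppose a continuous process on a unit cube has values $O_*(a)$ and increments $O_*(a|t-t'|^\gamma)$, uniformly. Then its Hölder norm of order $\gamma/2$ is $O_*(a)$, by Kolmogorov's criterion (Revuz and Yor (1999, Theorem I.2.1)).
3. If $X_j=O_*(1)$ uniformly in $j\in\mathbb Z^d$, then $\sup_j|X_j|/(1+|j|)^{1/2}=O_*(1)$. This follows by adding $p$th moments with $p>2d$.

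By cube $j$ we mean $j+[0,1]^d$. Put $\bar\psi(x)=\int_0^1\psi(x-\delta v)\,dv$. Since $\Lambda(t)=\delta\sum_i\int_0^{z_i^Tt}\psi(e_i-\delta v)\,dv$, equation (1) holds with $R=Z+R_0$, where

$$\Delta=\delta\,\mathbb G\{z\bar\psi(e)\},\qquad Z(t)=\delta\,\mathbb G\int_0^{z^Tt}\{\psi(e-\delta v)-\bar\psi(e)\}\,dv,$$

and $R_0(t)=\frac12t^TKt-nEk(\delta z^Tt)$. The law of $(\Delta,Z)$ does not depend on $\theta$. By (12),

$$\|R_0\|+\|\nabla R_0\|+\|\nabla^2R_0\|\le C\eta.\tag{13}$$

**Lemma 5.** *We have $\Delta=O_*(1)$ and $\|Z\|=O_*(\varepsilon)$. The process $Z/\varepsilon$ is tight on balls, and the summands of $Z(t)$ are bounded by $C\delta^{1/2}\varepsilon(1+|t|)^3$. The MLE is a preliminary estimator.*

**Proof of Lemma 5.** The part of $\delta z\bar\psi(e)$ due to $\psi_1$ has size $1$, and the part due to $\psi_0$ is at most $C\delta(1+|\psi_0(e)|)$. Hence $\Delta=O_*(1)$.

Take $t,t'$ in cube $j$, and put $l=|t-t'|$ and $L=1+|j|$. Then $Z(t)-Z(t')=\mathbb Gb$ with

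$$b(z,x)=\delta\int_{z^Tt'}^{z^Tt}\int_0^1\{\psi(x-\delta v)-\psi(x-\delta v')\}\,dv'dv.$$

The part due to $\psi_0$ is at most $C\delta^2Ll$. The part $b_1$ due to $\psi_1$ has $\|b_1(z,\cdot)\|_2\le C\delta\varepsilon Ll$, by (11). By the Cauchy–Schwarz inequality and (11),

$$b_1^2\le C\delta^2l\int_{|y|\le CL}\delta^{-1}\|\psi_1(\cdot-\delta y)-\psi_1\|_2^2\,dy\le C\delta\varepsilon^2L^3l.$$

So $b$ has size $\varepsilon L^{3/2}l^{1/2}$, and its supremum is smaller by a factor $\delta^{1/2}$. The summands vanish at $t=0$, and adding increments gives the stated bound on them. By fact 2, the Hölder norm of order $1/4$ of $Z$ on cube $j$ is $O_*(\varepsilon L^{5/2})$. Tightness follows, and fact 3 gives $\|Z\|=O_*(\varepsilon)$.

For the MLE we need only consider $|t|\le C/\delta$. The function $k$ is positive away from zero and $k''(0)=I$, so $E\Lambda(t)\le-c|t|^2$ in this range. Within a unit cube, the increment of a summand of $\Lambda$ has a part of size $l^{1/2}$, due to $\psi_1$, and a part bounded by $C\delta l(1+|\psi_0(e)|)$. The three facts give

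$$\sup_{|t|\le C/\delta}|\Lambda(t)-E\Lambda(t)|/(1+|t|)^{3/2}=O_*(1).$$

If the MLE is $\theta+\delta T$, then $\Lambda(T)\ge0$. Hence $c|T|^2\le O_*(1)(1+|T|)^{3/2}$, and $T=O_*(1)$. ∎

Next consider variables of the form

$$Y=\delta\,\mathbb G\int\psi(e-\delta v)\,\sigma_z(dv),\tag{14}$$

where the signed measures $\sigma_z$ may depend on $n$, have total mass zero, and satisfy $\int(1+|v|)^3|\sigma_z|(dv)\le C$. Call a continuous vector process $W$ *regular* if $\|W\|=O_*(\varepsilon)$, if $W/\varepsilon$ is tight on balls, and if for each fixed $t$ the coordinates of $W(t)$ have the form (14) with summands uniformly $o(\varepsilon)$.

By Lemma 5, $Z$ is regular. So is $\nabla(Z*\nu)$ for any kernel $\nu$. For that process, $\sigma_z$ is $z$ times the difference between the law of $z^T(t+v)$, $v\sim\nu$, and the uniform law on $[0,1]$.

**Lemma 6.** *A variable of the form* (14) *satisfies*

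$$EY^2=E\int|\hat\sigma_z(\delta\xi)|^2\mu(d\xi)+o(\varepsilon^2).\tag{15}$$

*If $W$ is regular, every subsequence has a further subsequence along which $(W/\varepsilon,u)$ converges in law, uniformly on balls, to some $(W_\infty,U)$. Here $W_\infty$ is a centered Gaussian process, and $U\sim\varphi$ is independent of it.*

**Proof of Lemma 6.** Let $b_z=\int\psi(\cdot-\delta v)\sigma_z(dv)$. By (10), $sb_z$ is within $C\eta$ in $L^2$ of $\int\chi(\cdot-\delta v)\sigma_z(dv)$. The latter has squared norm $\int|\hat\sigma_z(\delta\xi)|^2\mu(d\xi)\le C\varepsilon^2$. Also $E\{b_z(e)\mid z\}=-\int k'(\delta v)\sigma_z(dv)=O(\delta)$. Since $EY^2=\operatorname{var}b_z(e)$, (15) follows.

Let $\Delta^\circ=\delta\sum z_i\psi(e_i)$. By (11), $\Delta-\Delta^\circ\to0$ in $L^2$. By (12),

$$EY\Delta^\circ=E\Big[z\int\{k''(\delta v)-I\}\sigma_z(dv)\Big]=O(\eta)=o(\varepsilon).$$

Subsequential limits exist by tightness, and along them covariances converge by uniform integrability. Any finite set of values of $W/\varepsilon$, together with $\Delta^\circ$, satisfies Lindeberg's condition. The limit is therefore jointly Gaussian, with zero covariance between $W_\infty$ and $U$. ∎

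The MLE behaves like a kernel estimator with a very small bandwidth. Let $\nu_\varepsilon$ be the centered normal density with covariance $\varepsilon^2$ times the identity, and put $\bar Z=Z*\nu_\varepsilon$.

**Lemma 7.** *Under* (F4), *$\nabla\bar Z$ is regular, and the MLE $\theta+\delta T$ satisfies*

$$T=u+K^{-1}\nabla\bar Z(u)+O_*(\eta+\varepsilon^{1+\gamma/4}).$$

**Proof of Lemma 7.** Let $p_z$ be the $N(0,\delta^2\varepsilon^2|z|^2)$ density on $\mathbb R$. Terms with $z=0$ vanish and can be ignored. We have

$$\nabla\bar Z(t)-\nabla\bar Z(t')=\delta\,\mathbb G\big[z\{(\psi*p_z)(e-\delta z^Tt)-(\psi*p_z)(e-\delta z^Tt')\}\big].$$

Let $l=|t-t'|\le C$. By (11) and $\|p_z\|_2\le C(\delta\varepsilon|z|)^{-1/2}$, the summand is bounded by $C(\delta/\varepsilon)^{1/2}\omega(\delta l)$ and has size $\omega(\delta l)\le C\varepsilon l^\gamma$. For a unit vector $a$,

$$a^T\nabla\bar Z(0)=\bar Z(a)-\bar Z(0)-\int_0^1a^T\{\nabla\bar Z(va)-\nabla\bar Z(0)\}\,dv.$$

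With Lemma 5, this shows that $\nabla\bar Z(0)=O_*(\varepsilon)$, with summands $o(\varepsilon)$. Facts 2 and 3 now show that $\nabla\bar Z$ is regular. With (13), they also show that $F=\bar Z+R_0$ satisfies, simultaneously for all $t$ and $t'$,

$$|\nabla F(t)-\nabla F(t')|\le O_*(\varepsilon)|t-t'|^{\gamma/2}(1+|t|+|t'|)^5.\tag{16}$$

Next, $(Z-\bar Z)(t)=\mathbb G\,b_z(e-\delta z^Tt)$ with $b_z=\log f-(\log f)*p_z$. Put $\omega_*=\omega(\delta\varepsilon)$, so that $c\delta\varepsilon\le\omega_*\le C\varepsilon^{1+\gamma}$. The part of $b_z$ due to $\Psi_0$ is $O(\delta^2\varepsilon^2)$, with derivative $O(\delta\varepsilon)$. The part $b_1$ due to $\Psi_1$ is an average of symmetric second differences, so (11) gives

$$\|b_1'\|_2\le C\omega_*,\qquad\|b_1\|_2\le C\delta\varepsilon\omega_*,\qquad\sup|b_1|\le C(\delta\varepsilon)^{1/2}\omega_*.$$

The summand thus has size $\varepsilon\omega_*$. Its increment over $|t-t'|=\varepsilon l$, $l\le C$, has size $\varepsilon\omega_*l^{1/2}$. By fact 2, the supremum of $|Z-\bar Z|$ on any cube of side $\varepsilon$ is $O_*(\varepsilon^{2+\gamma})$. Covering a unit cube by $C\varepsilon^{-d}$ such cubes costs a factor $C\varepsilon^{-d/p}$ in $L^p$. Taking $p$ large and using fact 3,

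$$\|Z-\bar Z\|=O_*(\varepsilon^{2+\gamma/2}).\tag{17}$$

Put $x=(T-u)/\varepsilon$ and $x_0=K^{-1}\nabla F(u)/\varepsilon=O_*(1)$. Outside a negligible event, $\theta+\delta(u+\varepsilon x_0)\in\Theta_1$, and so $\Lambda(u+\varepsilon x)\ge\Lambda(u+\varepsilon x_0)$. Both arguments are $O_*(1)$ by Lemma 5. By (16) and (17), for $y=x$ and $y=x_0$,

$$\Lambda(u+\varepsilon y)=\text{constant}-\tfrac12\varepsilon^2|y-x_0|_K^2+O_*(\varepsilon^{2+\gamma/2})(1+|y|^{1+\gamma/2}).$$

Consequently $|x-x_0|^2\le O_*(\varepsilon^{\gamma/2})(1+|x-x_0|^{3/2})$, which implies $x-x_0=O_*(\varepsilon^{\gamma/4})$. Finally, $\nabla R_0(u)=O_*(\eta)$ by (13). ∎

**Proof of Theorem 2.** The first assertions follow from Lemma 5 and (13). Let $W=\nabla(Z*\nu)-\nabla(Z*\nu')$, which is regular. By Theorem 1(a) and (13),

$$n^{1/2}(\hat\theta_\nu-\hat\theta_{\nu'})=K^{-1}W(u)+O_*(\eta).$$

By (15), $E|K^{-1}W(t)|_K^2=D_n(\nu,\nu')+o(\varepsilon^2)$ for each fixed $t$. Along a subsequence from Lemma 6, $E|K^{-1}W_\infty(t)|_K^2$ therefore equals $\lim D_n/\varepsilon^2$ for every $t$. By independence the same holds at $t=U$. Since $W(u)/\varepsilon$ converges in law to $W_\infty(U)$ and has bounded moments, (8) follows. Taking $\nu'=\varphi$ and using Theorem 1(b) gives (9).

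For the MLE, use Lemma 7 in place of Lemma 2 and repeat the argument with $\nu=\nu_\varepsilon$. We may then replace $\hat\nu_\varepsilon$ by $1$, because $\int\{1-\hat\nu_\varepsilon(\delta\xi z)\}^2\mu(d\xi)\le C\omega_*^2=o(\varepsilon^2)$. ∎

## 6. An Example: Power Singularities

Suppose that (F1) and (F2) hold, together with

**(F5)** $\mu\{|\xi|>x\}\sim c_0x^{-2H}$ as $x\to\infty$, where $c_0>0$ and $0<H<1$.

Integration by parts gives, as $h\to0$,

$$\omega(h)^2\sim\frac{c_0h^{2H}}{1-H},\qquad\int(1-e^{-h^2\xi^2})\,\mu(d\xi)\sim c_0\Gamma(1-H)h^{2H}.$$

So (F3) and (F4) hold, and $\varepsilon^2$ is of order $n^{-H}$.

Let $\hat\theta_b$ use the kernel $N(0,b^2K^{-1})$ for $b>0$, and let $\hat\theta_0$ be the MLE. Expanding the square in (7) gives

$$n^H\mathcal R_n(\hat\theta_b)\to c_0\Gamma(1-H)\,E\kappa^{1+H}\,\Big[2\Big(\frac{1+b^2}2\Big)^H-b^{2H}-1\Big].\tag{18}$$

By strict concavity, the limit is positive unless $b=1$. For the MLE the bracket equals $2^{1-H}-1$. By (8), the same constant is the limit of $n^{1+H}E_\theta|\hat\theta_b-\hat\theta_1|_K^2$. The order $\varepsilon$ in Theorem 1(a) is therefore attained.

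Now take $f(x)=c_\alpha\exp(-|x|^\alpha)$ with $1/2<\alpha<3/2$, which satisfies (F1) and (F2). Here $s$ is a multiple of a stable characteristic function. The tail formula for stable densities (Blumenthal and Getoor (1960, Theorem 2.1)) gives $\hat s(\xi)\sim c_\alpha^{1/2}\Gamma(\alpha+1)\sin(\pi\alpha/2)|\xi|^{-\alpha-1}$. Hence (F5) holds with

$$H=\alpha-\tfrac12,\qquad c_0=\frac{4c_\alpha\Gamma(\alpha+1)^2\sin^2(\pi\alpha/2)}{\pi(2\alpha-1)}.$$

In the double exponential location model, the MLE has regret asymptotic to $2(\sqrt2-1)(\pi n)^{-1/2}$, while $\hat\theta_1$ has regret $O(n^{-1})$ by Theorem 1(d). For $\alpha=0.6$, the case simulated by Ionides (2005), the regret of the MLE decays only as $n^{-0.1}$.

## 7. MSLE on a Grid of $N$ Points

We return to the kind of estimator in Ionides (2005). Let $\mathcal S_N$ consist of the linear smoothers on grids of at most $N$ points, with neither the smoother nor the grid depending on $n$ or the data. Fix a preliminary estimator with values in $\delta\mathbb L$, where $\mathbb L$ is a fixed lattice of full rank. A rounded MLE is one choice.

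**Theorem 3.** *In the regression model, assume* (F1), (F2) *and* (F5). *If $d>1$, assume also that $z$ has a bounded density that is bounded away from zero near the origin. There are constants $c,C>0$, not depending on $N$ or the smoother, with the following properties.*

(a) *The MSLE of every $S\in\mathcal S_N$ satisfies*

$$\liminf_{n\to\infty}n^H\mathcal R_n(\hat\theta)\ge cN^{-1-(2+2H)/d}.$$

(b) *For every sufficiently large $N$, some $S\in\mathcal S_N$ satisfies* (S1) *and*

$$\limsup_{n\to\infty}n^H\mathcal R_n(\hat\theta)\le CN^{-1-(2+2H)/d}.$$

Thus no member of $\mathcal S_N$ has regret $o(\varepsilon^2)$, although $\hat\theta_{GH}$ does, however slowly its grid grows. On the other hand, by (18) and part (b), a large enough fixed grid gives smaller average risk than the MLE for all large $n$.

The proof treats $\nabla S(g)(x)$ as a quadrature rule for $\nabla(g*\varphi)(x)$. Its error is the vector measure $m_x$ defined by

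$$\int g\,dm_x=\nabla S(g)(x)-\nabla(g*\varphi)(x).$$

This measure annihilates affine functions. So, for fixed $a$, the coordinates of $\int Z(a+t)\,m_x(dt)$ have the form (14), with $|\hat\sigma_z(\xi)|=|\hat m_x(\xi z)|/|\xi|$ coordinate by coordinate.

The function $E|\hat m_x(\xi z)|^2/\xi^2$ is continuous and at most $C\min(\xi^2,\xi^{-2})$. By (F5), the image of $n^H\mu$ under $\xi\mapsto\delta\xi$ converges weakly, away from the origin, to the measure with density $Hc_0|\xi|^{-1-2H}$. Its second moment on $[-h,h]$ is at most $Ch^{2-2H}$. Hence (15) gives

$$n^HE\Big|\int Z(a+t)\,m_x(dt)\Big|^2\to V(x)=Hc_0\,E\int|\hat m_x(\xi z)|^2|\xi|^{-3-2H}d\xi.\tag{19}$$

Put $\beta=H+1+d/2$, so that $2\beta/d=1+(2+2H)/d$.

**Lemma 8.** *Under the conditions of Theorem 3, $V(x)\ge cN^{-2\beta/d}$ for all $x$ and all $S\in\mathcal S_N$. For large $N$, some $S\in\mathcal S_N$ satisfying* (S1) *has $V(x)\le CN^{-2\beta/d}(1+|x|)^{4\beta+4}$ for all $x$.*

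**Proof of Lemma 8.** Substitute $w=\xi z$ in (19). If $z$ has density $p$, then $|\hat m_x(w)|^2$ receives weight proportional to $\int p(w/\xi)|\xi|^{-d-3-2H}d\xi$. Under our assumption this is comparable to $|w|^{-2\beta}$. If $d=1$, the weight is a constant multiple of $|w|^{-2\beta}$ for any law of $z$. By $L^2$ duality, $V(x)$ is therefore comparable to

$$\sup\Big\{\Big|\int F\,dm_x\Big|^2:\ F\text{ Schwartz},\ |F|_\beta\le1\Big\},\qquad|F|_\beta^2=\int|\hat F(w)|^2|w|^{2\beta}dw.\tag{20}$$

*Lower bound.* Fix a cube $D_0$ on which $\partial_1\varphi\ge c$. Divide $x-D_0$ into $l^d$ equal cells, where $l=\lceil(2N)^{1/d}\rceil$. At least half of the cells have no grid point in their interior. Inside each of these place a copy of a fixed smooth nonnegative bump of height one, scaled to the cell, and let $F$ be the sum.

Then $F$ vanishes on the grid, so $|\int F\,dm_x|\ge\partial_1(F*\varphi)(x)\ge c$. The supports are disjoint, so $|F|_j\le C_jl^j$ for integers $j\ge0$. Hölder's inequality gives $|F|_\beta\le Cl^\beta$. By (20), $V(x)\ge cl^{-2\beta}$.

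*Upper bound.* For an integer $l\ge1$, let $l_j=\lfloor l/(1+|j|)^2\rfloor$. If $l_j\ge1$, divide cube $j$ into $l_j^d$ equal cells. On each cell, let $g^\sharp$ be the tensor product interpolant of $g$ of degree $\lceil\beta\rceil\ge2$ at equally spaced nodes. On all other cubes let $g^\sharp=g^\flat$, where $g^\flat$ is the quadratic interpolating $g$ on a fixed set of $(d+1)(d+2)/2$ points that determines quadratics. Define

$$S(g)=g^\flat+(g^\sharp-g^\flat)*\varphi.$$

This uses at most $Cl^d$ points, so we can take $l$ of order $N^{1/d}$. The map $S$ is linear and reproduces quadratics, and $g^\sharp-g^\flat$ is bounded with compact support. Hence (S1)–(S3) hold, with constants that may depend on $N$. Since $g^\flat*\varphi-g^\flat$ is constant,

$$\int F\,dm_x=\int(F^\sharp-F)(y)\,\nabla\varphi(x-y)\,dy.$$

Let $|F|_{\beta,D}$ be the Sobolev–Slobodeckij seminorm of order $\beta$ on a cell $D$. Over disjoint cells, $\sum_D|F|_{\beta,D}^2\le C|F|_\beta^2$. On a unit cube $D$, some polynomial of degree less than $\beta$ lies within $C|F|_{\beta,D}$ of $F$ in the full Sobolev norm of order $\beta$ (Dupont and Scott (1980)). Since $\beta>d/2$, Sobolev embedding and scaling give

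$$\sup_D|F^\sharp-F|\le Ch^{\beta-d/2}|F|_{\beta,D}$$

on a cell of side $h$.

Take $|F|_\beta\le1$, and let $a_j$ be the supremum of $|\nabla\varphi(x-\cdot)|$ on cube $j$. By the Cauchy–Schwarz inequality, the subdivided cubes contribute at most

$$C\Big(\sum_{l_j\ge1}a_j^2l_j^{-2\beta}\Big)^{1/2}\le Cl^{-\beta}(1+|x|)^{2\beta}$$

to $|\int F\,dm_x|$. For the other cubes, Fourier inversion gives

$$|F(y)-F(0)-y^T\nabla F(0)|^2\le C\int|e^{iw^Ty}-1-iw^Ty|^2|w|^{-2\beta}dw=C|y|^{2+2H},$$

and so $|F(y)-F^\flat(y)|\le C(1+|y|)^2$. These cubes have $(1+|j|)^2>l$. They therefore contribute at most $Cl^{-\beta}\sum_ja_j(1+|j|)^{2\beta+2}\le Cl^{-\beta}(1+|x|)^{2\beta+2}$. Now apply (20). ∎

**Proof of Theorem 3.** By (5) and (13),

$$K(J_S-J_*)=\int Z(\tau+t)\,m_{u-\tau}(dt)+O_*(\eta).$$

The preliminary estimator may depend on $Z$, so (19) does not apply directly. Fix $\theta$, and write $\tau=a_n+L_n$ with $a_n$ bounded and nonrandom and $L_n\in\mathbb L$. By Lemma 6, every subsequence has a further subsequence along which $a_n\to a$ and $(n^{H/2}Z,u,L_n)$ converges in law to $(Z_\infty,U,L)$, with $Z_\infty$ Gaussian and independent of $U$. For $b\in\mathbb L$, put

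$$W_b=\int Z_\infty(a+b+t)\,m_{U-a-b}(dt).$$

The bound $\|Z\|=O_*(\varepsilon)$ controls the tails of the integrals and gives uniform integrability. Hence $n^HE_\theta|K(J_S-J_*)|^2\to E|W_L|^2$. By (19), given $U$, the vector $W_b$ is centered Gaussian with $E(|W_b|^2\mid U)=V(U-a-b)$. The moments of $L$ have bounds that do not depend on $\theta$, $N$ or $S$.

For (a), choose $k_0$ lattice points that contain $L$ with probability at least $3/4$, where $k_0$ depends only on those bounds. Let $V_0=\inf_xV(x)$. Given $U$, some coordinate of $W_b$ has variance at least $V_0/d$, so

$$P\{|W_b|\le(V_0/d)^{1/2}/(4k_0)\}\le1/(4k_0).$$

A union bound gives $E|W_L|^2\ge V_0/(32dk_0^2)$, which is at least $cN^{-2\beta/d}$ by Lemma 8.

For (b), use the smoother of Lemma 8. Gaussianity gives $E|W_b|^4\le3EV(U-a-b)^2$, and $P(L=b)$ decays faster than any power of $|b|$. Therefore

$$E|W_L|^2\le\sum_b(E|W_b|^4)^{1/2}P(L=b)^{1/2}\le CN^{-2\beta/d}.$$

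These bounds hold for every $\theta$ and every subsequential limit. For fixed $S$, the quantity $n^HE_\theta|J_S-J_*|^2$ is bounded in $n$ and $\theta$, so Fatou's lemma and its reverse carry them over to the prior average. Theorem 1(b) completes the proof. ∎

## 8. Discussion

First-order theory allows great freedom in the choice of smoother. To second order, under (L1) and (L2), it is optimal to weight the log likelihood by a Gaussian whose covariance is the asymptotic covariance of the estimator. In the regression models of Section 5, formula (9) gives the cost of any other kernel. Under (F5), formula (18) shows that not smoothing at all has a cost of exact order $n^{-H}$. This is consistent with the simulation in Ionides (2005), although with $H=0.1$ the expansion should not be expected to be numerically accurate at $n=100$.

These conclusions need more than LAN alone. Theorem 1 assumes linear smoothers and moment bounds, and Theorem 2 excludes error densities with zeros. The lower bound in Theorem 3 does not cover adaptive grids or nonlinear smoothers. Finally, our results do not resolve regrets of order $n^{-1}$, which are the subject of classical higher-order theory for smooth models and at which the prior begins to matter.
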